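# Learning from Examples with Many Unspecified Attribute Values: An Optimal Simulation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldman, Kwek and Scott proved that every class exactly learnable from membership and equivalence queries remains learnable when each counterexample leaves $O(\log n)$ attributes unspecified. For larger numbers they needed a stronger membership oracle and an oracle that evaluates hypotheses on partial examples.

We give a simulation that uses ordinary membership queries and puts no bound on the number of unspecified attributes. It requires only that, for each counterexample classified "?", some fixed efficient way of filling in the missing values produces each classification with inverse polynomial probability. With three-valued circuits as hypotheses, it needs no evaluation oracle. We then prove a converse, which characterizes the families of functions that a "?" counterexample may leave on its unspecified attributes if every learnable class is to remain learnable. The characterization is unconditional for the query complexity of learning with boolean hypotheses. It assumes one-way functions for polynomial-time learning with three-valued hypotheses. Finally, if one-way functions exist, the evaluation oracle cannot be removed from the unrestricted simulation, even with the stronger membership oracle and with targets that are easy to evaluate on every partial example.

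**Keywords:** Unspecified attributes, exact learning, membership queries, equivalence queries, hitting sets, one-way functions

## 1 INTRODUCTION

Consider a program that learns from an insurance underwriter which claims to approve. When the program is wrong, the underwriter shows it a file that it handles incorrectly. Many fields of the file may be blank. The underwriter's verdict is that the claim should be approved whatever the blanks contain, that it should be refused whatever they contain, or that the file is inconclusive. The program may also invent complete files and ask about them. Suppose it could learn the underwriter's rule if no field were ever blank. Which incomplete files can it tolerate?

Goldman, Kwek and Scott [10] formalized this situation as learning with *unspecified attribute values* (UAV). Their main theorem [10, Theorem 3] turns any polynomial-time learner that uses membership queries (MQ) and equivalence queries (EQ) into one that tolerates counterexamples with $O(\log n)$ unspecified attributes, where $n$ is the number of attributes. To tolerate more, they add a membership oracle for partial examples, UAV-MQ, and an evaluation oracle, EV [10, Corollary 4]. Each of these may have to solve NP-hard problems.

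We show that what matters is the function that the target induces on the blank fields, which we call the *residual*. Our results are as follows.

**A stronger simulation (Theorem 1).** Ordinary membership queries suffice for any number of unspecified attributes, provided the residual of each inconclusive counterexample takes both values with probability at least $1/\mathrm{poly}(n)$ under a known sampling procedure. Conclusive counterexamples are unrestricted. For example, it is enough that $O(\log n)$ of the unspecified attributes be *relevant*, or that the residual have sensitivity $O(\log n)$. If hypotheses may be three-valued circuits, then EV is not used, and the learner outputs a polynomial-size classifier for the permitted partial examples. If hypotheses must be boolean, as in the simulation of [10], then EV is used only on conclusive counterexamples with more than $O(\log n)$ unspecified attributes. The theorem of [10] is a special case.

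**The best simulation for each class (Theorem 5).** With boolean hypotheses and EV, a single algorithm replaces UAV-MQ by MQ for every class for which this is possible with polynomially many queries.

**A matching converse (Theorem 7).** A family of residuals can be tolerated for all learnable classes if and only if it satisfies the sampling condition. For boolean hypotheses and query complexity this is unconditional. For three-valued hypotheses and polynomial time, necessity assumes one-way functions.

**The evaluation oracle is necessary in general (Theorem 9).** If one-way functions exist, some class is learnable from MQ and two equivalence queries, can be evaluated on all partial examples in polynomial time, and yet is not learnable in polynomial time from UAV-MQ and partial counterexamples. This holds for both kinds of hypotheses.

## 2 THE LEARNING MODEL

An *example* is a string $x\in\{0,1,*\}^n$. It is *total* if it has no stars. A *completion* of $x$ is a total example obtained by replacing its stars with bits. Let $f$ be a boolean function and let $x$ have $r$ stars. The *residual* $f_x:\{0,1\}^r\to\{0,1\}$ maps $a$ to the value of $f$ on the completion that writes $a$ into the stars from left to right. We put $f(x)=b$ if $f_x$ is the constant $b$, and $f(x)={?}$ otherwise. Thus we write $1$ and $0$ for the classifications "+" and "−" of [10].

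The concepts of a class $\mathcal C$ have representations that can be recognized, and evaluated on total examples, in polynomial time. A learner is given $n$ and a bound $s$ on the length of the representation of the target $f$.

There are two kinds of hypotheses. A *boolean hypothesis* is a circuit on $\{0,1\}^n$, extended to partial examples by the rule above. Evaluating this extension can be NP-hard. A *ternary hypothesis* is a circuit that reads $x\in\{0,1,*\}^n$ and outputs $0$, $1$ or "?".

A *domain* is a set $X$ with $\{0,1\}^n\subseteq X\subseteq\{0,1,*\}^n$. It is fixed before learning begins, may depend on the target, and is not given to the learner. We use the following oracles.

- **MQ** returns $f(x)$ for a total example $x$, and **UAV-MQ** does so for any example.
- **UAV-EQ$_X$**, given a hypothesis $h$, returns some $x\in X$ with $h(x)\ne f(x)$, together with $f(x)$. It answers "yes" if there is no such $x$. The oracles EQ, UAV-EQ$_{\log}$ and UAV-EQ of [10] arise when $X$ consists of the total examples, the examples with $O(\log n)$ stars, and all examples, respectively.
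- **EV** returns $h(x)$ for a given boolean circuit $h$ and example $x$.

A learner *succeeds* when it receives the answer "yes". Learners may be randomized. They must succeed with probability at least $2/3$ for every target and every strategy by which the teacher chooses counterexamples. The teacher sees the queries but not the learner's coins. Since success is visible, repetition reduces the failure probability. Bounds on time and queries are enforced by a clock, so they hold even if the answers are incorrect. We call a class *learnable in the standard model* if it has a polynomial-time learner that uses MQ and EQ.

A *completer* is a randomized algorithm $S$ that always maps an example to one of its completions. We write $S(x;\rho)$ for its output with coins $\rho$. A domain $X$ is *$(S,\gamma)$-balanced* for $f$ if
$$\Pr_\rho[f(S(x;\rho))=b]\ \ge\ \gamma\qquad\text{for all } x\in X\text{ with }f(x)={?}\text{ and both } b\in\{0,1\}.$$
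For instance, the examples with at most $c\log_2 n$ stars are balanced for every $f$, with the uniform completer and $\gamma=n^{-c}$.

Our conditional lower bounds use two standard consequences of the existence of one-way functions. *Negligible* means $k^{-\omega(1)}$.

**Pseudorandom functions** [12, 14]. There is a polynomial-time computable family $g_\kappa:\{0,1\}^k\to\{0,1\}$, $\kappa\in\{0,1\}^k$, such that every probabilistic polynomial-time oracle algorithm has negligible advantage in distinguishing $g_\kappa$, for random $\kappa$, from a random function.

**Strongly unforgeable signatures** [20; 11, Section 6.5.2; 15]. There is a signature scheme for $k$-bit messages with the following property. A probabilistic polynomial-time algorithm, given the verification key and a signing oracle, has negligible probability of producing an accepted message-signature pair that the oracle did not supply. Honest signatures are always accepted. We may take signing to be stateless and deterministic, by deriving its coins from the message with an independent pseudorandom function.

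## 3 RELATED WORK

The exact model is due to Angluin [2]. The closest work to ours is [10], from which we take the plan of converting a partial counterexample into a total one, and the procedure that does so with EV. Birkendorf, Klasner, Kuhlmann and Simon [6] studied the hierarchies of oracles obtained by bounding the number of stars, and extended Angluin's sunflower lemma to the UAV model. Bshouty and Wilson [9] continued the study of the model, in particular the power of UAV-MQ. We know of no later general simulation with ordinary membership queries that goes beyond [10, Theorem 3], and of no earlier proof that EV is needed for targets that are easy to evaluate.

Greiner, Grove and Kogan [13] studied learning from random examples in which only superfluous values are hidden. These correspond to our conclusive examples. Michael [17] studied learning under arbitrary masking, with a parameter that measures how well the masking conceals errors. Our balance condition is similar in spirit, although it concerns completions of a single adversarial example.

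Several of our tools are borrowed. Fixing one list of coin tosses that works for all inputs is Adleman's argument [1]. Lemma 4 is a randomized form of the sunflower argument [2, 6]. For boolean hypotheses, that argument applied to singletons already rules out replacing $O(\log n)$ by a larger *count* of stars. Theorem 5 uses the method of Bshouty, Cleve, Gavaldà, Kannan and Tamon [8], who sample consistent concepts with an NP oracle. Pseudorandom functions have been used against learners since [12], and Blum [7] used them to separate learning models. Angluin and Kharitonov [4] used signatures to make membership queries useless. In Section 6 signatures have a further role: they hide the errors of a hypothesis from the learner who wrote it.

## 4 RELATIONSHIPS WITH THE STANDARD MODEL

We begin with the general simulation.

**Theorem 1** *Let $\mathcal A$ learn $\mathcal C$ in the standard model with at most $q_E$ equivalence queries and $q_M$ membership queries. Let $S$ be a completer and let $0<\gamma,\delta<1$. The following learners exist, and work for every domain $X$ that is $(S,\gamma)$-balanced for the target.*

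*(a) A learner with ternary hypotheses that uses only* MQ *and* UAV-EQ$_X$.

*(b) A learner with the boolean hypotheses of $\mathcal A$ that uses* MQ, UAV-EQ$_X$ *and* EV. *It calls* EV *only to process counterexamples classified $0$ or $1$, and does not need* EV *if those have $O(\log n)$ stars.*

*Each runs in time polynomial in $n$, $s$, $1/\gamma$, $\log(1/\delta)$ and the running time of $S$, and makes at most $q_E$ equivalence queries. Conditioned on an event of probability at least $1-\delta$, it has the success guarantee of $\mathcal A$ and makes at most $q_M+2q_E/\gamma$ membership queries in expectation.*

**Proof:** The learner first draws a list $R$ of
$$N=\left\lceil \frac8\gamma\,\ln\frac{2\cdot 3^n}{\delta}\right\rceil$$
independent coin strings for $S$. Call $R$ *good* if, for every $x\in X$ with $f(x)={?}$ and each $b\in\{0,1\}$, at least $\gamma N/2$ entries $\rho$ satisfy $f(S(x;\rho))=b$. For a fixed pair $(x,b)$, the Chernoff bound shows that this fails with probability at most $e^{-\gamma N/8}$. There are at most $2\cdot3^n$ pairs, so $R$ is good with probability at least $1-\delta$. Fix a good $R$.

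For a boolean circuit $h$, define the ternary hypothesis
$$h^R(x)=\begin{cases} b&\text{if }h(S(x;\rho))=b\text{ for all }\rho\in R,\\ ?&\text{if both values occur.}\end{cases}$$
A circuit for $h^R$ can be built within the stated time.

The learner runs $\mathcal A$ and passes its membership queries to MQ. When $\mathcal A$ proposes $h$, the learner submits $H=h^R$ in part (a), and $H=h$ in part (b). If the answer is "yes", the learner has succeeded. Otherwise it receives $x$ with $H(x)\neq f(x)$, and gives $\mathcal A$ the total example computed in Figure 1. We show that this is a counterexample to $h$.

```
FormTotalEx(x)

1   if f(x) = ? then
2       for each ρ in R, in random order
3           y := S(x; ρ)
4           if MQ(y) ≠ h(y) then return y
5   else if H is ternary then
6       return some S(x; ρ), ρ in R, on which h differs from f(x)
7   else
8       b := f(x)
9       while x has a star
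10          set the first star of x to a bit for which EV(h, x) ≠ b
11      return x
```

Figure 1: The procedure **FormTotalEx**. It converts a counterexample to $H$ into a total counterexample to $h$.

**Case 1:** $f(x)={?}$. Then $H(x)$ is a bit $b$. For either choice of $H$, it follows that $h(S(x;\rho))=b$ for all $\rho\in R$. Since $R$ is good, $K\ge\gamma N/2$ of its entries give completions on which $f$ equals $1-b$. Line 4 finds one after an expected $(N+1)/(K+1)\le 2/\gamma$ queries.

**Case 2:** $f(x)=b$ is a bit. Then $f$ equals $b$ on every completion of $x$, so it suffices to find a completion on which $h$ does not. In part (a), the inequality $h^R(x)\ne b$ says that Line 6 finds one. In part (b), such a completion exists because $h(x)\ne b$. Line 10 preserves its existence until $x$ is total. If $x$ has $O(\log n)$ stars, these calls to EV can be answered by enumeration. No membership query is made in this case.

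All answers given to $\mathcal A$ are therefore correct, and they depend on its coins only through its queries. They form a legal teacher strategy. If $\mathcal A$ proposes a hypothesis equivalent to $f$, neither case can occur, so the answer is "yes". The success guarantee and the bounds follow. □

Randomness is unnecessary if we know a list $R$ that produces both values of $f$ on every "?" example in $X$. The same proof then works with $R$ scanned in a fixed order. Call an unspecified attribute of $x$ *relevant* if $f_x$ depends on it.

**Corollary 2** *Suppose each "?" example in $X$ has at most $d=O(\log n)$ relevant unspecified attributes. Then every class learnable in the standard model is learnable in polynomial time in both senses of Theorem 1. The learners are deterministic if $\mathcal A$ is.*

**Proof:** A set $R\subseteq\{0,1\}^n$ that exhibits all $2^d$ patterns on every $d$ coordinates can be constructed deterministically in time polynomial in $n$ and $2^d$ [18]. Let $S(x;\rho)$ copy $\rho_j$ into each starred position $j$. These completions include every assignment to the relevant unspecified attributes, so they produce both values of $f$. □

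Corollary 2 contains [10, Theorem 3]. We can also allow all the unspecified attributes to be relevant. The *sensitivity* of a function is the maximum, over its inputs, of the number of single-bit changes that change its value.

**Corollary 3** *Suppose the residual of each "?" example in $X$ has sensitivity $O(\log n)$. Then every class learnable in the standard model is learnable in polynomial time in both senses of Theorem 1. In particular, if the concepts of such a class have sensitivity $O(\log n)$, it is learnable with ternary hypotheses from* MQ *and the unrestricted* UAV-EQ *oracle alone.*

**Proof:** Let a nonconstant function of $r$ variables have sensitivity at most $d$. Each of its two level sets induces a subgraph of the cube with minimum degree at least $r-d$. A nonempty subgraph of the cube with minimum degree $j$ has at least $2^j$ vertices [21]. So $X$ is balanced for the uniform completer with $\gamma=2^{-d}$. For the last statement, fixing attributes does not increase sensitivity. □

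Theorem 1 uses nothing about the class except its learnability. An individual class may tolerate more. We next show that, with boolean hypotheses and EV, one algorithm tolerates everything that is possible for a given class. The following lemma is also used in Section 5.

**Lemma 4** *Let $F$ be a set of boolean functions and $X$ a fixed domain. Suppose a learner with boolean hypotheses and unlimited time learns every member of $F$ with at most $Q$ calls in total to* MQ *and* UAV-EQ$_X$. *Let $x\in X$, and let $h$ be a boolean function with $h(x)\ne{?}$. Then there is a distribution on total examples $z$ such that*
$$\Pr_z[f(z)\ne h(z)]\ \ge\ \frac2{3Q}\qquad\text{for every } f\in F \text{ with } f(x)={?}.$$

**Proof:** Run the learner with the following answers. Answer a membership query $z$ with $h(z)$, and record $z$. Answer a hypothesis $h'\not\equiv h$ with the first total $z$ such that $h'(z)\ne h(z)$, classified as $h(z)$, and record $z$. Answer a hypothesis $h'\equiv h$ with $x$, classified "?". Pad the record to $Q$ entries and output a uniformly random entry.

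Fix $f\in F$ with $f(x)={?}$. As long as $f$ agrees with $h$ on the recorded examples, these answers are correct for $f$, and none is "yes". Consider a teacher for $f$ that gives these answers for as long as they are correct, and arbitrary correct answers afterwards. The learner succeeds against this teacher with probability at least $2/3$. So with at least that probability the record contains an example on which $f$ and $h$ differ. □

**Theorem 5** *Let $\mathcal C$ be any concept class, and let $X$ be a domain that does not depend on the target. Suppose the concepts with $n$ attributes and size at most $s$ can be learned, with boolean hypotheses and unlimited time, from $Q$ calls to* MQ *and* UAV-EQ$_X$. *Then, given $Q$, they can be learned with boolean hypotheses in time polynomial in $n$, $s$ and $Q$ from* MQ, UAV-EQ$_X$ *and* EV.

**Proof:** Calling EV on the all-star example decides satisfiability, so we have an NP oracle. We use two known algorithms that have access to such an oracle. The first learns circuits from equivalence queries in expected polynomial time [8]. The second samples uniformly from any nonempty set of strings recognized by a given circuit, in polynomial time, and reports failure with exponentially small probability [5].

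Run the first algorithm, clocked so that it fails with probability at most $1/6$, and submit each of its hypotheses $h$ to UAV-EQ$_X$. Handle counterexamples classified $0$ or $1$ by Lines 8–11 of Figure 1.

Suppose the counterexample $x$ has $f(x)={?}$, so that $h(x)\ne{?}$. We search for a total counterexample in rounds, with one membership query per round. Let $W$ be the set of triples $(c,y^0,y^1)$ such that

- $c$ is a representation of length at most $s$ of a concept $f_c\in\mathcal C$ on $n$ attributes,
- $y^0$ and $y^1$ are completions of $x$ with $f_c(y^0)=0$ and $f_c(y^1)=1$, and
- $f_c$ agrees with $h$ on all examples queried so far in this search.

Membership in $W$ is decidable in polynomial time, and $|W|\le2^{s+2n+1}$. Until the search succeeds, $W$ contains a triple for the target.

Averaging Lemma 4 over $W$ gives a total example $z$ such that $f_c(z)\ne h(z)$ for at least a $2/(3Q)$ fraction of the triples. Draw polynomially many uniform triples from $W$. By Hoeffding's inequality and a union bound, with high probability they estimate this fraction to within $1/(6Q)$ for all $2^n$ choices of $z$ at once. Use the NP oracle to find a $z$ with the largest estimate. Its true fraction is at least $1/(3Q)$.

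Now query $z$. Either $f(z)\ne h(z)$ and the search succeeds, or $W$ loses at least a $1/(3Q)$ fraction of its members. Since $W$ cannot become empty, the search succeeds within $3Q(s+2n+1)$ rounds. The whole run has polynomially many rounds. Polynomial sample sizes therefore make the total probability of a sampling or estimation failure at most $1/6$. □

## 5 CHARACTERIZING THE TOLERABLE COUNTEREXAMPLES

We now prove that no weaker condition on residuals can replace the one in Theorem 1.

A *family* $\mathcal G$ is a sequence $\mathcal G_1\subseteq\mathcal G_2\subseteq\cdots$, where $\mathcal G_k$ is a set of nonconstant boolean functions, each with at most $k$ variables and a circuit of at most $k$ gates. The circuit bound is only a normalization, since every residual of the target has a circuit of size polynomial in $n$ and $s$. A class is *learnable over* $\mathcal G$ if one learner, given $k$, succeeds for every target $f$ and every domain $X$ whose "?" examples all have residuals in $\mathcal G_k$. Its resources are measured in terms of $n$, $s$ and $k$.

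Call $\mathcal G$ *hittable* if there are a polynomial $p$ and distributions $D_{k,r}$ on $\{0,1\}^r$, for $1\le r\le k$, such that every $r$-variable function in $\mathcal G_k$ takes each of its two values with probability at least $1/p(k)$ under $D_{k,r}$. Call it *efficiently hittable* if, in addition, one algorithm samples $D_{k,r}$ in time polynomial in $k$, given $k$ and $r$. It suffices to meet these conditions for large $k$. For the remaining values we can use uniform distributions and enlarge $p$.

Two classes, $\mathcal L^0$ and $\mathcal L^1$, give the lower bounds for all families. Fix $b\in\{0,1\}$. A total example for $\mathcal L^b$ is a triple $(t,m,y)$ with $t\in\{0,1\}$ and $m,y\in\{0,1\}^k$, so $n=2k+1$. A representation $w$ is a self-delimiting encoding, of length at most $2^k$, of a circuit $\varphi$ on $r\le k$ inputs and a circuit $g$ on $k$ inputs. Reading $m$ as an integer, let $w_m$ be bit number $m$ of $w$, with numbering from $0$ and with value $0$ beyond the end. Define
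$$f_w(t,m,y)=\begin{cases} b&\text{if }\varphi(y_1,\dots,y_r)=b,\ t=0\text{ and }g(m)=1,\\ b&\text{if }\varphi(y_1,\dots,y_r)=b,\ t=1\text{ and }w_m=1,\\ 1-b&\text{otherwise.}\end{cases}$$
Let $x_m=(0,m,*^r0^{k-r})$, and let $X_r$ consist of the total examples and all the $x_m$.

**Lemma 6** *The class $\mathcal L^b$ is learnable in the standard model with two equivalence queries and at most $s$ membership queries. The residual of $f_w$ at $x_m$ is $\varphi$ if $g(m)=1$, and is the constant $1-b$ otherwise.*

**Proof:** Propose the constant $1-b$. Any counterexample $(t,m,y)$ satisfies $\varphi(y_1,\dots,y_r)=b$. The queries $(1,i,y)$ for $0\le i<\min(s,2^k)$ then reveal $w$, and the second hypothesis is $f_w$. The statement about residuals follows from the definition. □

**Theorem 7** *Let $\mathcal G$ be any family.*

*(a) The family $\mathcal G$ is hittable if and only if every class learnable in the standard model is learnable over $\mathcal G$ with boolean hypotheses, unlimited time, and polynomially many calls to* MQ *and* UAV-EQ$_X$.

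*(b) Suppose one-way functions exist. Then $\mathcal G$ is efficiently hittable if and only if every class learnable in the standard model is learnable over $\mathcal G$ with ternary hypotheses, in polynomial time, from* MQ *and* UAV-EQ$_X$.

**Proof:** Suppose $\mathcal G$ is hittable. Let $S$ fill $r$ stars from $D_{k,r}$ when $1\le r\le k$, and with zeros otherwise. Every permitted domain is $(S,1/p(k))$-balanced. If $S$ is efficient, Theorem 1(a) gives the learner for part (b). For part (a), use the simulation of Theorem 1(b) and answer EV by enumeration. Its query bounds do not depend on the efficiency of $S$.

For the converses, fix a polynomial $s(k)$ that bounds $|w|$ whenever $\varphi$ has at most $k$ gates and $g$ is the constant $1$ or, in part (b), a pseudorandom function $g_\kappa$. Take $k$ large enough that $s(k)\le2^k$. By Lemma 6, both $\mathcal L^0$ and $\mathcal L^1$ are learnable over $\mathcal G$, and $X_r$ is a permitted domain whenever $\varphi\in\mathcal G_k$.

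For each $b$ and $r$ we construct a distribution under which every $r$-variable $\varphi\in\mathcal G_k$ equals $b$ with inverse polynomial probability. The equal mixture for $b=0,1$ is the required $D_{k,r}$.

**Part (a).** Let $Q$ be the query bound of the learner for $\mathcal L^b$. Let $F$ consist of the concepts $f_w$ with $g\equiv1$ and with $\varphi\in\mathcal G_k$ on $r$ variables. All of them classify $x_{0^k}$ as "?". Apply Lemma 4 with this example and $h\equiv1-b$. We obtain a distribution on $(t,m,y)$ under which each $f_w\in F$ equals $b$ with probability at least $2/(3Q)$. Whenever it does, $\varphi(y_1,\dots,y_r)=b$. So the distribution of $(y_1,\dots,y_r)$ has the required property.

**Part (b).** Let $\mathcal B$ be the learner for $\mathcal L^b$. Let $T$ bound its running time and $q\geq1$ its number of membership queries. Both are polynomial in $k$. Consider the following experiment, which depends on $r$ but not on $\varphi$.

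Choose $\kappa$ at random, put $g=g_\kappa$, and run $\mathcal B$. Answer every membership query with $1-b$. Assign $x_m$ the label "?" if $g(m)=1$, and the label $1-b$ otherwise. To answer a hypothesis $h$, draw up to $k$ independent uniform strings $m$, and return the first $x_m$ whose label differs from $h(x_m)$. If there is none, stop and say that the experiment is *stuck*.

We claim that the experiment is stuck with negligible probability. Suppose first that $g$ is a random function. Some string is drawn twice with probability at most $(kT)^22^{-k}$. For a new string $m$, the bit $g(m)$ is independent of $h(x_m)$, so the draw gives a counterexample with probability at least $1/2$. The experiment is therefore stuck with probability at most $((kT)^2+T)2^{-k}$.

The experiment runs in polynomial time and uses $g$ only as an oracle. A distinguisher can choose $r\in\{1,\dots,k\}$ at random and run it. Hence with $g=g_\kappa$ the probability of being stuck, averaged over $r$, is negligible. The maximum over $r$ is at most $k$ times the average. This proves the claim, uniformly in $r$.

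Now fix an $r$-variable $\varphi\in\mathcal G_k$. Say that a membership query $(t,m,y)$ *hits* if $\varphi(y_1,\dots,y_r)=b$. Until the experiment is stuck or a query hits, all its answers are correct for the target defined by $\varphi$ and $g_\kappa$, and none is "yes". A legal teacher can follow the experiment up to that moment and answer correctly afterwards. Since $\mathcal B$ succeeds against this teacher,
$$\tfrac23\ \le\ \Pr[\text{stuck}]+\Pr[\text{some query hits}].$$
So for large $k$, some query hits with probability at least $1/2$.

The sampler runs the experiment, chooses $j\in\{1,\dots,q\}$ uniformly, and outputs $(y_1,\dots,y_r)$ from the $j$th membership query, or $0^r$ if there is no such query. It runs in polynomial time. Every $r$-variable $\varphi\in\mathcal G_k$ equals $b$ on its output with probability at least $1/(2q)$. □

The counterexamples used in this proof remain legal if the domain is enlarged. The converse therefore also holds when the domain is required to contain all examples whose residuals are constant or in $\mathcal G_k$.

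The proof also shows that the factor $1/\gamma$ in Theorem 1 is necessary. Let $\gamma=2^{-r}$ with $r=O(\log k)$, let $b=1$, and let $\varphi$ range over the indicators of single points of $\{0,1\}^r$. Then $X_r$ is balanced for the uniform completer with parameter $\gamma$. Under any distribution some point has probability at most $\gamma$. Hence $Q\ge2/(3\gamma)$ in part (a) and $q\ge1/(2\gamma)$ in part (b), although the standard learner needs only one counterexample.

The same obstruction appears in a natural class. Read-once formulas are learnable in the standard model [3] and are easy to evaluate on partial examples. Pseudorandom functions with polynomial-size formulas exist if factoring Blum integers is hard [19].

**Corollary 8** *Suppose there are pseudorandom functions with polynomial-size formulas, and let $X$ consist of the examples with at most $r(n)=\omega(\log n)$ stars. Then read-once formulas are not learnable in polynomial time with ternary hypotheses from* MQ *and* UAV-EQ$_X$.

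**Proof:** Let each $g_\kappa$ have a formula with at most $L=\mathrm{poly}(k)$ leaves. As in [16], make $L$ copies of each input and use a different copy at each leaf. Put $n=kL+k$ and $r=\min(k,r(n))$. Conjoin the formula with the $r$ literals expressing $(y_1,\dots,y_r)=a$, where $y_1,\dots,y_k$ are new attributes. The result is read-once.

Let $x_m$ assign $m$ to all the copies and $*^r0^{k-r}$ to $y$. It is classified "?" if $g_\kappa(m)=1$, and $0$ otherwise. A membership query with $(y_1,\dots,y_r)\ne a$ is answered $0$. These are the only properties of the target used in the experiment of Theorem 7(b) with $b=1$. So, in an experiment that does not depend on $a$, each of the $2^r$ strings $a$ occurs in a membership query with probability at least $1/2$. This requires at least $2^{r-1}$ queries, which is superpolynomial. □

## 6 THE NEED FOR AN EVALUATION ORACLE

With unrestricted counterexamples, UAV-MQ and EV together suffice [10, Corollary 4]. One might hope that UAV-MQ suffices without EV, at least when the target itself is easy to evaluate. We show that it does not.

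**Theorem 9** *Suppose one-way functions exist. For every $\epsilon>0$ there is a class $\mathcal D$ with the following properties.*

*(a) Given the representation of $f\in\mathcal D$ and any $x\in\{0,1,*\}^n$, the value $f(x)$ can be computed in polynomial time.*

*(b) $\mathcal D$ is learnable in the standard model, deterministically, with two equivalence queries.*

*(c) $\mathcal D$ is not learnable in polynomial time from* UAV-MQ *and* UAV-EQ, *with either boolean or ternary hypotheses. This remains true if the domain is restricted to examples with at most $n^\epsilon$ stars. For boolean hypotheses it remains true if the domain is further restricted to examples not classified "?".*

**Proof:** A representation $w$ consists of a key $\kappa$ for a pseudorandom function $g=g_\kappa$ and the coins for generating a pair of signature keys. Let $v$ be the verification key and $\sigma(m)$ the signature of $m\in\{0,1\}^k$. By canonical padding, assume that $v$ and all signatures have length $\ell=\mathrm{poly}(k)$. We use only values of $k$ with $\ell,|w|\le2^k$. Call a pair $(m,z)$ a *password* if

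- $z$ is accepted as a signature of $m$ under $v$, and
- $g(m)=0$ or $z\ne\sigma(m)$.

A total example is a triple $(u,u',y)$, where $u$ and $u'$ each have $2+2k+\ell$ bits and $y$ has $\ell$ bits. We add polynomially many irrelevant attributes so that $\ell\le n^\epsilon$ and $n$ determines $k$. They are set to $0$ in the examples named below.

If $u\ne u'$, let $f_w(u,u',y)$ be the parity of all the bits of $u$ and $u'$. If $u=u'$, write $u=(t,i,m,z)$ with $t\in\{0,1,2,3\}$, $i,m\in\{0,1\}^k$ and $z\in\{0,1\}^\ell$. Index bits as in Section 5, and let $f_w(u,u,y)=1$ in exactly the following cases:
$$\begin{array}{ll} t=0 &\text{and } v_i=1;\\ t=1 &\text{and } g(m)=1\text{ and }y=\sigma(m);\\ t=2 &\text{and } (m,z)\text{ is a password and }w_i=1.\end{array}$$

**Part (a).** Suppose $x$ has at least three stars in $(u,u')$. Then stars occur in two different pairs $(u_j,u'_j)$ and $(u_{j'},u'_{j'})$. Choose a completion with $u_j\ne u'_j$. Flipping a starred attribute of the pair $j'$ preserves $u\ne u'$ and changes the parity. Hence $f_w(x)={?}$.

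Otherwise $(u,u')$ has at most four completions. For each of them, the remaining function of $y$ is a known constant or the indicator of the known point $\sigma(m)$. Its values on the subcube specified for $y$ are immediate, and together they determine $f_w(x)$.

**Part (b).** Read $v$ using membership queries with $t=0$. Propose the hypothesis $h$ that agrees with $f_w$ when $u\ne u'$ or $t=0$, equals $0$ when $t\in\{2,3\}$, and, when $t=1$, tests whether $y$ is an accepted signature of $m$.

When $t=1$ we have $f_w\le h$. So in a counterexample with $t=1$, the pair $(m,y)$ is a password. Any other counterexample has $t=2$ and value $1$, and its pair $(m,z)$ is a password. Use the password to read $w$ by membership queries with $t=2$, and propose $f_w$.

**Part (c).** Let $\mathcal B$ be a learner with running time $T=\mathrm{poly}(k)$. Choose $w$ uniformly. For $m\in\{0,1\}^k$, put $u_m=(1,0^k,m,0^\ell)$ and
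$$p_m=(u_m,u_m,\sigma(m)),\qquad x_m=(u_m,u_m,*^\ell).$$
Then $f_w(p_m)=g(m)$. Also, $f_w(x_m)$ is "?" if $g(m)=1$ and is $0$ otherwise.

To answer a hypothesis $h$, the teacher performs up to $k$ *trials*. Each trial draws a uniform $m$, evaluates $g(m)$, and proceeds as follows.

- If $h$ is ternary and $h(x_m)\ne f_w(x_m)$, return $x_m$.
- If $h$ is boolean, $g(m)=1$ and $h(p_m)=0$, return $p_m$.
- If $h$ is boolean, $g(m)=0$ and $h(p_m)=1$, return $x_m$.

The last answer is a counterexample because $p_m$ is a completion of $x_m$, so $h(x_m)\ne0=f_w(x_m)$. If all $k$ trials fail, the teacher is *stuck* and gives any correct answer. Until then it uses only examples from the domains named in the theorem, and it never says "yes". We show that $\mathcal B$ succeeds with negligible probability.

Say that a call to UAV-MQ *presents* $(m,z)$ if it has at most two stars in $(u,u')$ and some completion has $u=u'=(2,i,m,z)$ for some $i$. At most $4T$ pairs are presented in a run.

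Consider a modified game that stops when the teacher is stuck, and that answers UAV-MQ by the procedure of part (a) with the value in case $t=2$ replaced by $0$. Call a run *bad* if the teacher gets stuck or a password is presented. With the same coins, the original and modified games agree until one of these events occurs. So the success probability of $\mathcal B$ is at most the probability that the modified game is bad.

The modified game never reads the bits $w_i$. An algorithm that generates its own signature keys and has oracle access to $g$ can play it in polynomial time, and can test afterwards whether it was bad. Replacing $g_\kappa$ by a random function therefore changes the probability of a bad run by a negligible amount. From now on let $g$ be random. We bound the two ways in which the run can be bad.

**Case 1: the teacher gets stuck.** There are at most $kT$ trials, and the game evaluates $g$ at no more than $(k+4)T$ points. The probability that some trial draws a previously evaluated point is at most
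$$\eta=k(k+4)T^22^{-k}.$$
For a new $m$, the bit $g(m)$ is independent of $h$, $x_m$ and $p_m$. With either kind of hypothesis, the trial then returns a counterexample with probability at least $1/2$. So the teacher gets stuck with probability at most $\eta+T2^{-k}$.

**Case 2: a password is presented.** Let $\pi$ be the probability of this event. We construct a forger that has $v$ and a signing oracle. It plays the modified game, samples the values of $g$ itself, and asks the oracle for signatures only as they are needed.

Answering UAV-MQ requires $\sigma(m)$ only when $g(m)=1$. Trials for ternary hypotheses require no signatures. Thus a signature $\sigma(m)$ with $g(m)=0$ is used only in a trial for a boolean hypothesis, and there only to compute the single bit $h(p_m)$.

The forger guesses one such bit. At the start it chooses $j\in\{0,1,\dots,kT\}$ and $\beta\in\{0,1\}$ uniformly. Number the trials from $1$. If trial $j$ has a boolean hypothesis and $g(m)=0$, the forger uses $\beta$ in place of $h(p_m)$ and does not ask for $\sigma(m)$. At the end it outputs a uniformly random presented pair, if there is one.

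With probability at least $\pi-\eta$, the modified game has distinct trial strings and presents a password $(m,z)$. Fix keys, a function $g$, and coins of the learner and teacher for which this happens.

- If $g(m)=1$, the choice $j=0$ reproduces the run. Since $z\ne\sigma(m)$, the oracle never supplies $(m,z)$.
- If $g(m)=0$ and no trial for a boolean hypothesis draws $m$, the choice $j=0$ reproduces the run, and the oracle is never asked to sign $m$.
- Otherwise $g(m)=0$ and exactly one such trial draws $m$. Choosing that trial as $j$, with the correct $\beta$, reproduces the run without asking the oracle to sign $m$.

In each case $(m,z)$ is a forgery. The forger therefore succeeds with probability at least
$$\frac{\pi-\eta}{2(kT+1)\cdot4T}.$$
Strong unforgeability implies that $\pi$ is negligible.

Thus $\mathcal B$ succeeds with negligible probability, averaged over $w$ and the teacher's coins. For large $k$, some target and teacher strategy make its success probability less than $2/3$. □

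A domain with no "?" examples is balanced for every completer. So the last statement of Theorem 9 shows that the difference between the two parts of Theorem 1 is unavoidable if one-way functions exist. On such domains ternary hypotheses never need EV, while boolean hypotheses sometimes do.

## 7 CONCLUSION

We replaced the logarithmic bound in the simulation of Goldman, Kwek and Scott by a sampling condition on the residuals of inconclusive counterexamples, and proved that this condition is necessary as well as sufficient. Assuming one-way functions, we also showed that their unrestricted simulation cannot dispense with the evaluation oracle.

Some questions remain. Corollary 3 uses randomness, and it would be interesting to make it deterministic, as Corollary 2 is. Theorem 7 concerns ordinary membership queries, and we do not know the corresponding characterization for learners that have UAV-MQ but not EV. Lowering the $n^\epsilon$ stars in Theorem 9 to any given $r(n)=\omega(\log n)$ would require an assumption implying that satisfiability of circuits with $r(n)$ inputs is hard. Finally, is there a natural class with the three properties in Theorem 9?
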